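\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\Id}{\mathrm{Id}}

\title{A Short Proof of the Reconstruction Error Bound for Poisson Compressed Sensing with a Jensen-Shannon Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A photon-counting compressive system has a non-negative, flux-preserving sensing matrix and produces Poisson measurements. Patil, Gurumoorthy and Rajwade gave an error bound for $\ell_1$ minimization in such a system, under a constraint on the Jensen-Shannon divergence. Their proof uses the metric property of the square root of this divergence, mean and variance estimates, a central limit approximation, and a decomposition of the error into blocks. In this paper, we give a short, self-contained proof that uses none of these. The probability estimate comes from moving the Poisson mean halfway towards the observed count. The recovery estimate comes from comparing the error with a single sparse vector. The proof is valid for every number of measurements and every intensity. For the same estimator, it also reduces the noise term by a factor of order $\sqrt N$, where $N$ is the number of measurements, and relaxes the restricted isometry condition from $\delta_{2s}<\sqrt2-1$ to $\delta_{2s}<1/\sqrt2$.
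\end{abstract}

\section{Introduction}
Compressed sensing recovers a signal $x=\Psi\theta\in\mathbb R^m$ from $N<m$ linear measurements, when $\Psi$ is an orthonormal basis and $\theta$ is close to a sparse vector. Let $\theta_s$ be obtained from $\theta$ by keeping $s\geq1$ entries of largest magnitude and setting the rest to zero. If the measurement matrix has the restricted isometry property (RIP) and the noise is bounded in $\ell_2$, then the error of $\ell_1$ minimization is at most a multiple of the noise level plus a multiple of $s^{-1/2}\|\theta-\theta_s\|_1$ \cite{Candes}.

In a photon-counting system, the signal $x$ and the sensing matrix $\Phi$ are non-negative, and the data are independent counts
\begin{equation}
y_i\sim\textrm{Poisson}\big((\Phi x)_i\big),\qquad 1\le i\le N.
\label{eq:model}
\end{equation}
The size of the noise now depends on the signal. Patil, Gurumoorthy and Rajwade \cite{PGR} therefore measure the fit to the data by the Jensen-Shannon divergence (JSD), denoted $J$. With $A\triangleq\Phi\Psi$ and total intensity $I\triangleq\|x\|_1>0$, their estimate $\theta^\star$ solves
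\begin{equation}
\textrm{(\textsf{P2}): minimize }\|z\|_1\textrm{ subject to }\sqrt{J(y,Az)}\le\epsilon,\quad\Psi z\succeq0,\quad\|\Psi z\|_1=I,
\end{equation}
where $\epsilon\triangleq\sqrt N\big(\frac12+\frac{\sqrt{11}}8\big)$. (Two slips in the printed formulation are discussed in Section \ref{sec:bounds}.) Their main theorem \cite[Theorem 2]{PGR} states that if the restricted isometry constant $\delta=\delta_{2s}$ is less than $\sqrt2-1$, then
\begin{equation}
\Pr\Big(\frac{\|\theta-\theta^\star\|_2}{I}\le C'\Big(\frac12+\sigma\Big)\frac N{\sqrt I}+C''\,\frac{\|\theta-\theta_s\|_1}{I\sqrt s}\Big)\ge1-2e^{-N/2}.
\label{eq:old}
\end{equation}
Here $\sigma\ge0$ is a standard deviation, which their proof replaces by $\sqrt{11}/8$, and
\[
C'\triangleq\frac{4\sqrt{8(1+\delta)}}{\sqrt{p(1-p)}\,\big(1-(1+\sqrt2)\delta\big)},\qquad
C''\triangleq\frac{2-2\delta+2\sqrt{2\delta}}{1-(1+\sqrt2)\delta},
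\]
with $p$ a parameter of the sensing matrix.

\subsection{Main Contributions}
We prove Eqn.~\ref{eq:old}, with the same $\epsilon$ and the same constants, by an argument with the following features:
\begin{enumerate}
\item Feasibility of $\theta$ follows from the inequality $\log t\ge1-1/t$, a short induction and Markov's inequality. The corresponding step in \cite{PGR} rests on the central limit theorem and, as its authors point out, is only an approximation for finite $N$.
\item The error vector is compared with one explicit $2s$-sparse vector. It is neither cut into a sequence of blocks nor written as a convex combination of sparse vectors.
\item The only fact needed about the JSD is a two-sided bound that can be read off its power series. We do not need the theorem that $\sqrt J$ is a metric.
\item The conclusion is stronger. The noise term has order $\sqrt{N/I}$, the condition on the matrix is $\delta<1/\sqrt2$, and the failure probability is at most $e^{-N/2}$.
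\end{enumerate}
No result from the literature is assumed in the proofs.

\subsection{Organization of the Paper}
Section \ref{sec:main} states the results and deduces Eqn.~\ref{eq:old} from them. Section \ref{sec:prior} compares the proof with earlier ones and credits the ideas it borrows, and Section \ref{sec:conclusion} concludes. The two theorems are proved in Section \ref{sec:proofs}. Section \ref{sec:supp} contains the proof of the one lemma, together with two examples.

\section{Main Result}
\label{sec:main}
\subsection{Construction of Sensing Matrices}
We use the matrices of \cite{Raginsky,PGR}. Fix $0<p<1$, let $Z$ be an $N\times m$ matrix whose entries are $-\sqrt{(1-p)/p}$ or $\sqrt{p/(1-p)}$, and put
\begin{equation}
\tilde\Phi\triangleq\frac Z{\sqrt N},\qquad
\Phi\triangleq\sqrt{\frac{p(1-p)}N}\,\tilde\Phi+\frac{1-p}N\,\mathbf 1_{N\times m},\qquad
B\triangleq\tilde\Phi\Psi.
\label{eq:Phi}
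\end{equation}
The entries of $\Phi$ then lie in $\{0,1/N\}$. The matrix $B$ obeys the RIP of order $2s$ with constant $\delta\in[0,1)$ if
\[
(1-\delta)\|z\|_2^2\le\|Bz\|_2^2\le(1+\delta)\|z\|_2^2\quad\textrm{for all $2s$-sparse }z.
\]
Since any $N+1$ columns of $B$ are linearly dependent, this forces $2\le2s\le N<m$. When $p=1/2$ and the entries of $Z$ are independent fair signs, the RIP holds with high probability for $N$ of order $s\log m$ \cite{Baraniuk}. Below, $\Phi$ is fixed and all probabilities refer to $y$.

\subsection{The Jensen-Shannon Divergence and its Tail Bound}
For scalars $a,b\ge0$, the JSD and the triangular discrimination are
\[
J(a,b)\triangleq\frac12\Big(a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}\Big),\qquad
\Delta(a,b)\triangleq\frac{(a-b)^2}{a+b}.
\]
Logarithms are natural, $0\log0=0$, and $J(0,0)=\Delta(0,0)=0$. For non-negative vectors, both quantities are summed over the coordinates. The following comparison is due to Tops\o e \cite{Topsoe}, and its proof is given in Section \ref{sec:supp}.

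\medskip\noindent
\textbf{Lemma 1:} For non-negative vectors $a$ and $b$, we have $\frac14\Delta(a,b)\le J(a,b)\le\frac{\log2}2\Delta(a,b)$.

\medskip\noindent
\textbf{Theorem 1:} Let $\gamma\in\mathbb R^N_{\ge0}$, and let $y_i\sim\textrm{Poisson}(\gamma_i)$ be independent. Then:
\begin{enumerate}
\item $E\big[e^{\Delta(y,\gamma)/2}\big]\le2^N$.
\item $\Pr\Big(\sqrt{J(y,\gamma)}\le\sqrt N\big(\frac12+\frac{\sqrt{11}}8\big)\Big)\ge1-e^{-N/2}$.
\end{enumerate}
The proof is in Section \ref{sec:proof1}. The means $\gamma_i$ may be unequal and arbitrarily small, and $N$ need not be large.

\subsection{Theorem on Reconstruction Error Bounds}
\label{sec:bounds}
\textbf{Theorem 2:} Let $x=\Psi\theta$ be non-negative with $\|x\|_1=I>0$, where $\Psi$ is orthonormal. Let $\Phi$ be as in Eqn.~\ref{eq:Phi} and $y$ as in Eqn.~\ref{eq:model}. Suppose that $B$ obeys the RIP of order $2s$ with constant $\delta<1/\sqrt2$. Then, with probability at least $1-e^{-N/2}$, problem (\textsf{P2}) has a solution and every solution $\theta^\star$ satisfies
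\begin{equation}
\frac{\|\theta-\theta^\star\|_2}I\le K_1\sqrt{\frac NI}+K_2\,\frac{\|\theta-\theta_s\|_1}{I\sqrt s},
\label{eq:new}
\end{equation}
where
\[
K_1\triangleq\frac{8\sqrt{1+\delta}}{\sqrt{p(1-p)}\,(1-\sqrt2\,\delta)},\qquad K_2\triangleq\frac2{1-\sqrt2\,\delta}.
\]

The proof is in Section \ref{sec:proof2}. Three comments relate the statement to that of \cite{PGR}.
\begin{enumerate}
\item \emph{Theorem 2 implies Eqn.~\ref{eq:old} for every $\sigma\ge0$.} For $\delta<\sqrt2-1$, comparing numerators and denominators gives $K_1\le C'/\sqrt2$ and $K_2\le C''$. Since $N\ge2$, we get $K_1\sqrt N\le C'\sqrt{N/2}\le C'N/2$.
\item The sign constraint in (\textsf{P2}) is printed in \cite{PGR} as $z\succeq0$. The proof there uses the feasibility of $\theta$ and the identity $\mathbf 1^T\Psi\theta^\star=\|\Psi\theta^\star\|_1$, so the constraint meant is $\Psi z\succeq0$. This is also how it is written in the follow-up work \cite{Garg}.
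\item The RIP hypothesis is printed in \cite{PGR} for $\tilde\Phi$, but the proof there applies it to $B=\tilde\Phi\Psi$, as we do. Neither this point nor the previous one matters in the canonical basis. For general bases both corrections are necessary, as Section \ref{sec:supp} shows.
\end{enumerate}

\section{Relation to Prior Work}
\label{sec:prior}
We know of no proof of Eqn.~\ref{eq:old} by a route other than that of \cite{PGR}. Parts of that proof could, however, be replaced by other published arguments. We therefore compare with (a) proofs for Poisson compressed sensing, (b) proofs of recovery under the RIP, and (c) concentration bounds for divergences.

\subsection{Comparison with proofs for Poisson compressed sensing}
Table \ref{tab:compare} lists the three tasks in the proof and the tools used for each.

\begin{table}[ht]
\centering
\begin{tabular}{|p{3.1cm}|p{6.2cm}|p{5.2cm}|}
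\hline
Task & Proof in \cite{PGR} & This paper\\ \hline\hline
Show that $\theta$ is feasible & Upper and lower bounds on the mean, a variance bound, and a central limit approximation & One exponential moment\\ \hline
Bound $\|A(\theta^\star-\theta)\|_2$ & The metric property of $\sqrt J$ \cite{Endres}, and comparisons of $J$ with $\Delta$ and of $\Delta$ with total variation & Lemma 1 and the Euclidean triangle inequality\\ \hline
Bound $\|\theta^\star-\theta\|_2$ & The block decomposition of \cite{Candes}, with cross terms summed over the blocks & One sparse comparison vector\\ \hline
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\end{table}

Garg, Bohra, Gurumoorthy and Rajwade \cite{Garg} study a different estimator, based on a variance stabilizing transform, again through moment estimates and the method of \cite{Candes}. They already obtain the order $\sqrt{N/I}$ for their estimator, with probability $1-1/N$ and under the condition $\Phi x\succeq\mathbf 1$. Their exponential probability bound again relies on a Gaussian approximation. We do not claim that this order is optimal. For exactly sparse signals, Jiang, Raskutti and Willett \cite{Jiang} obtain bounds independent of $N$ with an $\ell_0$-penalized estimator.

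\subsection{Comparison with RIP-based recovery proofs}
Steps 2--4 of Section \ref{sec:proof2} prove a deterministic recovery inequality. Its threshold $1/\sqrt2$ and its noise constant are those of Cai and Zhang \cite[Theorem 2.1]{CaiZhang}, so our contribution here is the proof.

The shortest textbook argument that we know uses blocks and requires $\delta<1/3$, which does not cover Eqn.~\ref{eq:old}; see \cite[Theorem 6.9]{FR} or \cite[Section 15.3]{BSS}. Cand\`es \cite{Candes} reaches $\sqrt2-1$ by treating the first two blocks together. Cai and Zhang show by induction that a vector with $\ell_\infty$ norm at most $\alpha$ and $\ell_1$ norm at most $s\alpha$ is a convex combination of $s$-sparse vectors obeying the same bounds (see also \cite{XuXu}). They insert this combination into a quadratic identity with tuned parameters and solve a quadratic inequality. Traonmilin and Gribonval \cite{TG} extend that approach using atomic norms.

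Our observation is that the error has to be tested against only \emph{one} linear functional. It is therefore enough to write down a maximizer of this functional, and no decomposition is needed. The individual inequalities are classical. Step 2 is the usual cone constraint \cite{Candes,CaiZhang}. Eqn.~\ref{eq:dual} is the duality inequality for the sum of the $s$ largest magnitudes \cite[Chapter IV]{Bhatia}, and may be viewed as a dual form of the Cai-Zhang lemma. The use of $\Id-B^TB$ is familiar from the analysis of iterative hard thresholding \cite[Chapter 6]{FR}.

\subsection{Comparison with concentration bounds for divergences}
The closest predecessor of Theorem 1 is Agrawal's bound on the exponential moments of the binomial relative entropy \cite{Agrawal}. From it we take two ideas: moving the parameter towards the observed count, and differentiating the resulting sum inside an induction. Agrawal goes on to compute the coefficients of his sum. In the Poisson case the sum is an instance of the classical series $\sum_{k\ge0}e^{-(a+bk)}(a+bk)^k/k!=1/(1-b)$, valid for $0\le b<1$ \cite{Jensen}.

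We add two shortcuts. The midpoint shift controls $\Delta$ directly, with no passage through the relative entropy or a binomial limit. Also, only an upper bound on the series is needed, and the induction supplies it without evaluating anything.

\section{Conclusion}
\label{sec:conclusion}
We have derived the error bound of \cite{PGR} from one exponential moment and one sparse comparison vector. The threshold $\epsilon$ proposed there on asymptotic grounds is valid for every $N$ and every intensity, and the estimator obeys a smaller error bound under a weaker RIP condition. As in \cite{PGR}, the total intensity $I$ is assumed known.

\section{Appendix}
\label{sec:proofs}
\subsection{Proof of Theorem 1}
\label{sec:proof1}
By independence, it suffices to prove the first statement for $N=1$. The case $\gamma=0$ is trivial, so let $\gamma>0$. Write $\pi_k(t)\triangleq e^{-t}t^k/k!$, with $\pi_0(t)=e^{-t}$ and $\pi_{-1}=0$.
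\begin{enumerate}
\item \emph{Move the mean to the midpoint.} For an integer $k\ge0$, put $c=(k+\gamma)/2$. Since $\log(c/\gamma)\ge(c-\gamma)/c$,
\[
\log\frac{\pi_k(c)}{\pi_k(\gamma)}=k\log\frac c\gamma-(c-\gamma)\ge\frac{(k-c)(c-\gamma)}c=\frac{\Delta(k,\gamma)}2.
\]
Hence $E[e^{\Delta(y,\gamma)/2}]\le\sum_{k\ge0}\pi_k\big(\frac\gamma2+\frac k2\big)$.

\item \emph{The sum is at most $2$.} Let $F_n(a)\triangleq\sum_{k=0}^n\pi_k(a+\frac k2)$ for $a\ge0$, so that $F_0\le1$. We have $\pi_k'+\pi_k=\pi_{k-1}$ for $k\ge0$, and $\pi_k(\frac k2)=\frac12\pi_{k-1}(\frac k2)$ for $k\ge1$. Therefore, for $n\ge1$,
\[
F_n'(a)+F_n(a)=F_{n-1}\big(a+\tfrac12\big),\qquad F_n(0)=1+\tfrac12F_{n-1}\big(\tfrac12\big).
\]
If $F_{n-1}\le2$ on $[0,\infty)$, these identities show that $e^a(F_n(a)-2)$ is non-increasing and is at most $0$ at $a=0$. So $F_n\le2$ for all $n$ by induction, and the first statement follows.

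\item \emph{Apply Markov's inequality.} For general $N$, Lemma 1 and the first statement give
\[
\Pr\big(J(y,\gamma)>\epsilon^2\big)\le\Pr\Big(\frac{\Delta(y,\gamma)}2>\frac{\epsilon^2}{\log2}\Big)\le2^Ne^{-\epsilon^2/\log2}\le e^{-N/2}.
\]
The last inequality holds because $\epsilon^2/N=(27+8\sqrt{11})/64>0.836$ and $\log2<0.694$, so that $\epsilon^2/\log2>1.2N$. \hfill$\Box$
\end{enumerate}

\subsection{Proof of Theorem 2}
\label{sec:proof2}
By Theorem 1 with $\gamma=\Phi x$, the vector $\theta$ is feasible for (\textsf{P2}) with probability at least $1-e^{-N/2}$. Assume that it is. The feasible set is then non-empty and compact, so a minimizer exists. Let $\theta^\star$ be any minimizer, and put
\[
h\triangleq\theta^\star-\theta,\qquad r\triangleq2s^{-1/2}\|\theta-\theta_s\|_1.
\]
For an index set $T$, we write $h_T$ for $h$ with its entries outside $T$ set to zero.
\begin{enumerate}
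\item \emph{Bound $\|Bh\|_2$.} Let $z$ be feasible. Then all entries of $Az$ lie in $[0,I/N]$. Clip the data to this interval by setting $\bar y_i\triangleq\min(y_i,I/N)$. Since $\Delta(t,a)$ is non-decreasing in $t$ for $t\ge a$, Lemma 1 and $\epsilon^2\le N$ give
\[
\|\bar y-Az\|_2^2\le\frac{2I}N\Delta(\bar y,Az)\le\frac{2I}N\Delta(y,Az)\le\frac{8I}N J(y,Az)\le8I.
\]
Taking $z=\theta$ and $z=\theta^\star$ yields $\|Ah\|_2\le2\sqrt{8I}$. The entries of $\Psi h$ sum to $I-I=0$, so Eqn.~\ref{eq:Phi} gives $Ah=\sqrt{p(1-p)/N}\,Bh$. Thus
\begin{equation}
\|Bh\|_2\le2\sqrt{\frac{8NI}{p(1-p)}}.
\label{eq:tube}
\end{equation}

\item \emph{Bound the small entries of $h$.} Let $T$ and $T_0$ index $s$ entries of largest magnitude of $h$ and of $\theta$, respectively. Put $u\triangleq h_T$ and $\alpha\triangleq(\|u\|_2+r)/\sqrt s$. By minimality of $\theta^\star$,
\[
\|\theta\|_1\ge\|\theta+h\|_1\ge\|\theta_{T_0}\|_1-\|h_{T_0}\|_1+\|h_{T_0^c}\|_1-\|\theta_{T_0^c}\|_1,
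\]
that is, $\|h_{T_0^c}\|_1\le\|h_{T_0}\|_1+r\sqrt s$. Replacing $T_0$ by $T$ cannot increase the left side or decrease the right side. As $\|u\|_1\le\sqrt s\,\|u\|_2$, we obtain
\begin{equation}
\|h_{T^c}\|_1\le s\alpha,\qquad\|h_{T^c}\|_\infty\le\|u\|_1/s\le\alpha.
\label{eq:cone}
\end{equation}

\item \emph{Replace $h$ by one sparse vector.} Put $w\triangleq u-B^TBu$. Let $S\subseteq T^c$ consist of $s$ indices at which $|w_i|$ is largest within $T^c$, and define
\[
v\triangleq u+\alpha\,\mathrm{sgn}(w)_S,\qquad\textrm{where }\mathrm{sgn}(0)\triangleq1.
\]
Then $\|v\|_2^2=\|u\|_2^2+s\alpha^2=\|u\|_2^2+(\|u\|_2+r)^2$, while $\|h_{T^c}\|_2^2\le s\alpha^2$ by Eqn.~\ref{eq:cone}. Hence
\begin{equation}
\|h\|_2\le\|v\|_2\le\sqrt2\,\|u\|_2+r.
\label{eq:v}
\end{equation}
With $\tau\triangleq\min_{i\in S}|w_i|$, Eqn.~\ref{eq:cone} also gives
\begin{equation}
\sum_{i\in T^c}w_ih_i\le\tau\|h_{T^c}\|_1+\sum_{i\in S}(|w_i|-\tau)|h_i|\le\alpha\sum_{i\in S}|w_i|.
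\label{eq:dual}
\end{equation}
Since $h$ and $v$ agree on $T$, this says that $\langle w,h\rangle\le\langle w,v\rangle$.

\item \emph{Apply the RIP.} Both $u$ and $v$ are supported in $T\cup S$, a set of size $2s$. By the RIP, the principal submatrix of the symmetric matrix $\Id-B^TB$ on this set has operator norm at most $\delta$. So $\langle w,v\rangle\le\delta\|u\|_2\|v\|_2$, and
\[
\|u\|_2^2=\langle u,h\rangle=\langle Bu,Bh\rangle+\langle w,h\rangle\le\|u\|_2\big(\sqrt{1+\delta}\,\|Bh\|_2+\delta\|v\|_2\big).
\]
Thus $\|u\|_2\le\sqrt{1+\delta}\,\|Bh\|_2+\delta\|v\|_2$, which is also true if $u=0$. Substituting into Eqn.~\ref{eq:v} and using $\sqrt2\,\delta<1$,
\[
\|h\|_2\le\|v\|_2\le\frac{\sqrt{2(1+\delta)}\,\|Bh\|_2+r}{1-\sqrt2\,\delta}.
\]
Inserting Eqn.~\ref{eq:tube} and dividing by $I$ gives Eqn.~\ref{eq:new}. \hfill$\Box$
\end{enumerate}

\section{Supplemental Material}
\label{sec:supp}
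\textbf{Proof of Lemma 1} (following \cite{Topsoe}): It suffices to treat scalars $a=c(1+t)$ and $b=c(1-t)$ with $c>0$ and $|t|\le1$. Then $\Delta(a,b)=2ct^2$ and
\[
J(a,b)=\frac c2\big[(1+t)\log(1+t)+(1-t)\log(1-t)\big]=c\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}.
\]
The series is at least its first term $t^2/2$, and at most $t^2\sum_{k\ge1}\frac1{2k(2k-1)}=t^2\log2$. \hfill$\Box$

\medskip\noindent
\textbf{Two examples:} These justify comments 2 and 3 of Section \ref{sec:bounds} and play no part in the proofs. Fix any $\tilde\Phi$ with $\delta_{2s}<\sqrt2-1$, where $s\ge2$ and $m\ge N+2$. Then $N\ge4$, so for $2$-sparse $\theta$, Eqn.~\ref{eq:old} asserts an error of $o(I)$ as $I\to\infty$, with probability greater than $1/2$.
\begin{enumerate}
\item \emph{The constraint cannot be $z\succeq0$.} Take $\Psi=-\Id$ and $x=(I,0,\dots,0)^T$. Then $\theta=-x$, and every $z\succeq0$ has $\|z-\theta\|_2\ge I$.
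\item \emph{The RIP of $\tilde\Phi$ alone is not enough.} Choose a unit vector $g$ with $\tilde\Phi g=0$ and $\mathbf 1^Tg=0$, and let $\Psi$ have $\mathbf 1/\sqrt m$ and $g$ among its columns. The signals $x_\pm=\frac Im(\mathbf 1\pm g)$ are non-negative, have intensity $I$, and are $2$-sparse in $\Psi$. They are at distance $2I/m$ and give the same distribution of $y$. No estimator can be at distance less than $I/m$ from each of them with probability greater than $1/2$.
\end{enumerate}

\end{document}
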